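\documentclass[a4paper,10pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Cluster variances versus the spectral gap:\\ the optimal constant is a staircase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

We study how many clusters are needed for one Laplacian eigenvalue to control the inner cluster variances. Let $\lambda_k$, $k\ge 2$, be the $k$th smallest positive normalized Laplacian eigenvalue of a connected edge-weighted graph. For every positive integer $j$ and $0<\eps\le1$, the vertices have a partition into at most $\exp(C(\eps)jk^{1/j})$ clusters on which every vertex representation, of any dimension, has inner variance at most $(1+\eps)j/\lambda_k$ times its energy. On the span of the eigenvectors with eigenvalue at most $\lambda_k/((1+\eps)j)$, the factor $1+\eps$ drops to $\eps$. Weighted hypercubes show that for $j\le\ln k$ the exponent $jk^{1/j}$ has the right order. Consequently, with $\exp(k^\theta)$ clusters the best worst-case constant tends to the integer $\lceil 1/\theta\rceil$ as $k\to\infty$, whenever $\theta>0$ and $1/\theta$ is not an integer. The proof rests on a Nash-type inequality for a discrepancy seminorm. A version for contingency tables is also derived.

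\noindent
\textbf{Keywords}: normalized Laplacian, weighted $k$-variance, spectral gap, Fiedler-carpet, regularity lemma, Nash inequality.

\noindent
\textit{MSC2020}: 05C50, 62H30, 60J27.

\section{Introduction}

Laplacian eigenvectors have been used to cut graphs since the work of M.~Fiedler~\cite{Fiedler}. In the form common today, the vertices are represented by points whose coordinates come from the eigenvectors of the smallest eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\dots$ of the normalized Laplacian, and the points are grouped by the weighted $k$-means method. M.~Bolla and G.~Tusn\'ady~\cite{BT} showed that the spectrum alone can certify the outcome: the coordinates of the Fiedler-vector split into two clusters of total inner variance at most $\lambda_1/\lambda_2$. Bolla, Winstein, You, Seidl and Abdelkhalek~\cite{BWYSA} proposed to extend this by allowing many more clusters than eigenvectors. For the representation $X^*_{k-1}$ by the first $k-1$ nontrivial eigenvectors, which they call the \textit{Fiedler-carpet}, their Theorem~1 asserts that
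\begin{equation}\label{carpet}
 S^2_{2^{k-1}}(X^*_{k-1})\le\frac{\lambda_1+\dots+\lambda_{k-1}}{\lambda_k}
 \qquad\text{if }\lambda_{k-1}<\lambda_k ,
\end{equation}
where $S_m^2$ is the least inner variance attainable with $m$ clusters. Their aim was a worst-case guarantee with far fewer clusters than Szemer\'edi's regularity lemma~\cite{Szemeredi} requires. This raises the question of how many clusters such a guarantee really costs.

Several results with few clusters are close to this question. Kwok, Lau, Lee, Oveis Gharan and Trevisan~\cite[Lemma~3.1]{KLLOT} approximate a single nonnegative function by $O(k)$ steps, with squared error at most $4/\lambda_k$ times its energy. Oveis Gharan and Trevisan~\cite{OT} partition every graph into at most $k$ parts of inner conductance $\Omega(\lambda_k/k^2)$. The structure theorems of~\cite{PSZ,MS} bound the variance of the spectral representation in terms of the $k$-way conductance, which is in turn estimated by the higher-order Cheeger inequalities~\cite{LOT,Li}. We know of no result in the literature that determines how the guarantee improves as the number of clusters grows.

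Here this trade-off is found. The numerator in~\eqref{carpet} is the energy $Q(X)$ of the representation, and we ask for \emph{one} partition $P$ whose inner variance satisfies
\begin{equation}\label{goal}
 S_P^2(X)\le c\,\frac{Q(X)}{\lambda_k}\qquad\text{for all representations }X .
\end{equation}
This says that the step functions of $P$ approximate as well as the first $k$ eigenvectors do, up to the factor $c$. In algebraic multigrid it is known as a weak approximation property, see e.g.~\cite{HV}. We prove that for a fixed non-integer $c>1$ and $k\to\infty$, the number of clusters needed for~\eqref{goal} in the worst connected graph is
$$
 \exp\big(\Theta(k^{1/\lfloor c\rfloor})\big).
$$
So exponentially many clusters, as in~\eqref{carpet}, are necessary and sufficient for $1<c<2$. For $2<c<3$ the answer is $\exp(\Theta(\sqrt k))$, for $3<c<4$ it is $\exp(\Theta(\sqrt[3]k))$, and so on. The integers appear because $\exp(O(jk^{1/j}))$ clusters make all eigenvectors with eigenvalue below $\lambda_k/j$, by a fixed factor, nearly constant on the clusters, while they may miss those at $\lambda_k/j$ almost entirely. Our estimates are uniform in $j$. They therefore also give the asymptotics of the best $c$ when the number of clusters is superpolynomial in $k$ but only $\exp(k^{o(1)})$.

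Section~\ref{pre} fixes the notation and introduces the discrepancy seminorm. Section~\ref{main} contains the upper and lower bounds and their proofs, except for two lemmas that are proved in Appendices~A and~B. Section~\ref{appl} treats contingency tables and aggregated eigenvalues, and Section~\ref{sum} collects the conclusions.

\section{Cluster variances, energy and discrepancy}\label{pre}

Let $G=(V,W)$ be a connected graph on $n$ vertices with symmetric nonnegative edge-weights $w_{xy}$ and generalized degrees $d_x=\sum_y w_{xy}$, scaled so that $\sum_x d_x=1$. Let $D$ be the diagonal degree-matrix. Throughout, $2\le k<n$.

A \textit{representation} $X$ assigns to each vertex $x$ a vector $X_x$ of a finite-dimensional Euclidean space. No normalization is imposed. Real functions on $V$ are the one-dimensional representations, and $n\times n$ matrices act on representations coordinatewise. We write $u\cdot v$ and $|u|$ for the Euclidean product and length, and
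$$
 \ip XY=\sum_x d_x\,X_x\cdot Y_x,\qquad \|X\|^2=\ip XX .
$$
The matrix $\Delta=I-D^{-1}W$ is self-adjoint for this product and is similar to the \textit{normalized Laplacian} $I-D^{-1/2}WD^{-1/2}$. Its eigenvalues are $0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}$, with orthonormal eigenvectors $\phi_0=1,\phi_1,\dots,\phi_{n-1}$. The \textit{energy} of $X$ is
$$
 Q(X)=\sum_{\{x,y\}}w_{xy}|X_x-X_y|^2=\ip X{\Delta X}.
$$
The \textit{spectral representation} $X_d^*=(\phi_1,\dots,\phi_d)$ has energy $\lambda_1+\dots+\lambda_d$.

For a partition $P$ of $V$, let $E_P$ be the orthogonal projection that replaces each $X_x$ by the weighted center of its cluster. The \textit{inner variance} of $P$ and the \textit{weighted $m$-variance} are
$$
 S_P^2(X)=\|X-E_PX\|^2,\qquad S_m^2(X)=\min_{|P|\le m}S_P^2(X).
$$
Equivalently, $S_m^2(X)$ is the minimum of $\sum_x d_x\dist(X_x,\cC)^2$ over sets $\cC$ of at most $m$ centers. If $P''$ refines $P$, then by the Pythagorean theorem
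\begin{equation}\label{pyth}
 \|E_{P''}(X-E_PX)\|^2=S_P^2(X)-S_{P''}^2(X).
\end{equation}
Let $c(k,m)$ be the infimum of the numbers $c$ such that every connected graph on more than $k$ vertices has a partition into at most $m$ clusters satisfying~\eqref{goal}. For positive integers $j$ we put
$$
 B_j=j\,k^{1/j},\qquad\text{so that}\quad B_j\ge\max\{1,\ln k\}.
$$

For an integer $M\ge2$, the \textit{discrepancy seminorm} of a representation $Y$ is
$$
 [Y]_M=\max\Big\{\frac{\ip YZ}{\sqrt{\ln N}}:\ 2\le N\le M,\ \|Z\|\le1,\ Z\text{ takes at most }N\text{ values}\Big\}.
$$
It plays the part that the cut norm plays in the weak regularity lemma~\cite{FK}. The denominator charges a step function for the information that it uses.

The heat kernel $K_t=e^{-t\Delta}$, $t\ge0$, is a self-adjoint stochastic matrix. Given $Z$, choose for each vertex $x$ a random vertex $y(x)$ with distribution $K_t(x,\cdot)$, and put $Z'_x=Z_{y(x)}$. Then $Z'$ takes no more values than $Z$ does, and
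\begin{equation}\label{neighbor}
 \EE Z'=K_tZ,\qquad \EE\|Z'\|^2=\|Z\|^2,\qquad
 \EE\|Z'-Z\|^2=2\ip Z{(I-K_t)Z}.
\end{equation}
If $Z$ takes at most $N$ values, $2\le N\le M$, it follows that $\ip{K_tY}Z=\EE\ip Y{Z'}\le[Y]_M\sqrt{\ln N}\,\|Z\|$. Hence
\begin{equation}\label{contract}
 [K_tY]_M\le[Y]_M .
\end{equation}

\section{The staircase: how many clusters for a given constant}\label{main}

\begin{theorem}\label{upper}
For every $0<\eps\le1$ there is a constant $C(\eps)$ with the following property. Let $G$ be a connected edge-weighted graph on $n$ vertices, let $2\le k<n$, and let $j$ be a positive integer. Then $G$ has a partition $P$ into at most $\exp(C(\eps)\,jk^{1/j})$ clusters such that
\begin{itemize}
\item[(a)] for every representation $X$,
$$
 S_P^2(X)\le(1+\eps)\,j\,\frac{Q(X)}{\lambda_k};
$$
\item[(b)] for every representation $X$ whose coordinates lie in the span of the $\phi_i$ with $\lambda_i\le\lambda_k/((1+\eps)j)$,
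$$
 S_P^2(X)\le\eps\,j\,\frac{Q(X)}{\lambda_k}.
$$
\end{itemize}
\end{theorem}

\begin{theorem}\label{lower}
For all integers $k$ and $j$ with $1\le j\le\ln k$ there are a connected edge-weighted graph and an index $1\le d<k$ such that $\lambda_k=(j+1)\lambda_d$ and, for every $m$,
$$
 S_m^2(X_d^*)\ge\Big(1-\frac{11\ln m}{jk^{1/j}}\Big)(j+1)\,\frac{\lambda_1+\dots+\lambda_d}{\lambda_k}.
$$
Moreover, $c(k,m)\ge1$ for all $k\ge2$ and all $m$.
\end{theorem}

\begin{corollary}\label{stairs}
Let $k\to\infty$. The constants implied by $\Theta$ may depend on the fixed parameters.
\begin{itemize}
\item[(i)] If $\theta>0$ is fixed and $1/\theta$ is not an integer, then $c(k,\lfloor\exp(k^\theta)\rfloor)\to\lceil1/\theta\rceil$.
\item[(ii)] If $c>1$ is a fixed non-integer, then the least $m$ with $c(k,m)\le c$ is $\exp(\Theta(k^{1/\lfloor c\rfloor}))$.
\item[(iii)] If $\ln m/\ln k\to\infty$ and $\ln\ln m=o(\ln k)$, then
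$$
 c(k,m)=(1+o(1))\,\frac{\ln k}{\ln(\ln m/\ln k)} .
$$
\item[(iv)] Fix $\Gamma>1$ and $0<\delta<1$. The least $m$ such that $S_m^2(X_d^*)\le\delta(\lambda_1+\dots+\lambda_d)/\lambda_k$ for all connected graphs and all $d$ with $\lambda_k\ge\Gamma\lambda_d$ is $\exp(\Theta(k^{1/(\lceil\Gamma\rceil-1)}))$.
\end{itemize}
\end{corollary}

The plan for Theorem~\ref{upper} is the following. A representation whose Rayleigh quotient is below $\lambda_k/j$, by a fixed factor, has a large discrepancy seminorm (Lemma~\ref{nash}). By the heat flow, a representation of small seminorm is then almost orthogonal to the eigenvectors in~(b) (Lemma~\ref{heat}). We add clusters until further clusters stop paying off. At that point the residual has a small seminorm, and this forces it to be small (Lemma~\ref{stable}).

The first lemma is a form of the local-to-global correlation argument of Barak, Raghavendra and Steurer~\cite{BRS}.

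\begin{lemma}\label{corr}
Let $\Phi\ne0$ be a representation with $Q(\Phi)\le(1-\gamma)\lambda_k\|\Phi\|^2$, where $0<\gamma<1$. On the support of $\Phi$ define the probability distribution $\nu_x=d_x|\Phi_x|^2/\|\Phi\|^2$ and the cosines $\kappa_{xy}=\Phi_x\cdot\Phi_y/(|\Phi_x||\Phi_y|)$. Then
$$
 A=\Big\{x:\ \sum_y\nu_y\kappa_{xy}^2\ge\frac{\gamma^2}{16k}\Big\}
 \quad\text{satisfies}\quad\nu(A)\ge\frac\gamma4 .
$$
\end{lemma}

\begin{proof}
Assume $\|\Phi\|=1$, and let $T$ be the orthogonal projection onto the span of $\phi_0,\dots,\phi_{k-1}$. Since $\lambda_k\|\Phi-T\Phi\|^2\le Q(\Phi)$, we have $\|T\Phi\|^2\ge\gamma$. The kernel $T_{xy}=\sum_{i<k}\phi_i(x)\phi_i(y)$ satisfies $\sum_{x,y}d_xd_yT_{xy}^2=k$. Let $\Psi$ equal $\Phi$ outside $A$ and $0$ on $A$. By the Cauchy--Schwarz inequality,
$$
 \|T\Psi\|^2=\sum_{x,y}d_xd_yT_{xy}\,\Psi_x\cdot\Psi_y
 \le\sqrt k\Big(\sum_{x\notin A}\sum_y\nu_x\nu_y\kappa_{xy}^2\Big)^{1/2}\le\frac\gamma4 .
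$$
Therefore $\sqrt{\nu(A)}=\|\Phi-\Psi\|\ge\|T\Phi\|-\|T\Psi\|\ge\sqrt\gamma/2$.
\end{proof}

In applying this lemma we may prescribe the lengths $r_x=|\Phi_x|$ arbitrarily, and take for $\kappa$ any positive semidefinite matrix with unit diagonal on the support of $r$. On that support,
\begin{equation}\label{increment}
 |\Phi_x-\Phi_y|^2=(r_x-r_y)^2+2r_xr_y(1-\kappa_{xy}).
\end{equation}
The integer $j$ enters through a $j$th tensor power, as in Welch's bound~\cite{Welch}.

\begin{lemma}\label{nash}
Let $0<\gamma<1/2$, $C_1=4096\,\gamma^{-3}e^{1/\gamma}$ and $\ln M\ge C_1B_j$. Then every representation $Y$ satisfies
$$
 Q(Y)\ge(1-2\gamma)\frac{\lambda_k}j\Big(\|Y\|^2-C_1B_j[Y]_M^2\Big).
$$
\end{lemma}

\begin{proof}
We may assume that $\|Y\|=1$ and $Q(Y)\le(1-2\gamma)\lambda_k/j$. It then suffices to show that $C_1B_j[Y]_M^2\ge1$. Put $r_x=|Y_x|$, and for $x,y$ in the support of $r$ put
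$$
 a_{xy}=\frac{Y_x\cdot Y_y}{r_xr_y},\qquad s_{xy}=\ln\frac{r_x}{r_y},\qquad
 b_{xy}=a_{xy}e^{-\gamma s_{xy}^2/2},\qquad\kappa_{xy}=b_{xy}^j .
$$
Gaussian kernels are positive semidefinite, so $\kappa$ is positive semidefinite by Schur's product theorem. Let $\Phi$ have lengths $r$ and cosines $\kappa$. As $|b_{xy}|\le1$,
$$
 1-\kappa_{xy}\le j(1-b_{xy})\le j(1-a_{xy})+j\gamma s_{xy}^2/2 .
$$
The geometric mean is at most the logarithmic mean, that is, $r_xr_ys_{xy}^2\le(r_x-r_y)^2$. So~\eqref{increment} gives
$$
 |\Phi_x-\Phi_y|^2\le(1+j\gamma)(r_x-r_y)^2+2jr_xr_y(1-a_{xy})\le(1+\gamma)j\,|Y_x-Y_y|^2 .
$$
The resulting inequality is trivial if $r_xr_y=0$. Thus $Q(\Phi)\le(1-\gamma)\lambda_k$, and Lemma~\ref{corr} provides a set $A$ with $\nu(A)\ge\gamma/4$, where $\nu_x=d_xr_x^2$.

Let $\beta=\gamma^2k^{-1/j}/64$. For every $x\in A$ there is an integer $l\ge1$ with
\begin{equation}\label{level}
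 \nu\{y:\ b_{xy}^2\ge4^{l-1}\beta\}\ge8^{-jl}.
\end{equation}
Indeed, otherwise
$$
 \sum_y\nu_yb_{xy}^{2j}\le\beta^j+\sum_{l\ge1}(4^l\beta)^j8^{-jl}\le2\beta^j<\frac{\gamma^2}{16k},
$$
contrary to $x\in A$. Since $\sum_{l\ge1}2^{-l}=1$, we can fix an $l$ such that the vertices satisfying~\eqref{level} have $\nu$-measure at least $2^{-l}\gamma/4$. In particular $4^{l-1}\beta\le1$.

Sample $8^{jl}$ vertices independently from $\nu$. If $x$ satisfies~\eqref{level}, then with probability at least $1-1/e>1/2$ some sampled vertex $y$ has $b_{xy}^2\ge4^{l-1}\beta$. Fix a sample for which the set $A'$ of vertices having such a partner satisfies $\nu(A')\ge2^{-l}\gamma/8$. For $x\in A'$ choose a partner $y$ and put $Z_x=\mathrm{sign}(a_{xy})Y_y$. Put $Z_x=0$ outside $A'$. Then $Z\ne0$ takes at most $N=2\cdot8^{jl}+1$ values. Using $l\le4^{l-1}\le1/\beta$, we get
$$
 \ln N\le4jl\le4j/\beta\le C_1B_j\le\ln M .
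$$
Let $\sigma^2=4^{l-1}\beta e^{-1/\gamma}$ with $\sigma>0$. Since $\gamma s^2/2\ge|s|-1/(2\gamma)$ for all real $s$, a vertex $x\in A'$ with partner $y$ has
$$
 Y_x\cdot Z_x=r_xr_y|b_{xy}|e^{\gamma s_{xy}^2/2}\ge\sigma r_xr_ye^{|s_{xy}|}=\sigma\max\{r_x^2,|Z_x|^2\}.
$$
Summing, $\ip YZ\ge\sigma\max\{\nu(A'),\|Z\|^2\}\ge\sigma\sqrt{\nu(A')}\,\|Z\|$. As $2^l\ge2l$, we conclude that
$$
 [Y]_M^2\ge\frac{\sigma^2\nu(A')}{4jl}\ge\frac{2^l\beta\gamma e^{-1/\gamma}}{128\,jl}
 \ge\frac{\beta\gamma e^{-1/\gamma}}{64\,j}=\frac1{C_1B_j}.
$$
\end{proof}

From now on, given $0<\eps\le1$ and $j$, let $C_1(\eps)$ be the constant of Lemma~\ref{nash} for $\gamma=\eps/8$, let
$$
 \lambda=\frac{\lambda_k}{(1+\eps)j},
$$
and let $\Pi$ be the orthogonal projection onto the span of the $\phi_i$ with $\lambda_i\le\lambda$. The next proof is Nash's argument~\cite{Nash}, with the discrepancy seminorm in place of the $L^1$ norm.

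\begin{lemma}\label{heat}
If $\ln M\ge C_1(\eps)B_j$, then for every representation $Y$ and every $\tau\ge0$,
$$
 \|\Pi Y\|^2\le e^{-\eps\tau}\|Y\|^2+e^{2\tau}C_1(\eps)B_j[Y]_M^2 .
$$
\end{lemma}

\begin{proof}
Let $\mu=(1-\eps/4)\lambda_k/j$, so that $\mu\ge(1+\eps/2)\lambda$. Put $F(t)=\|K_tY\|^2-C_1(\eps)B_j[Y]_M^2$. By Lemma~\ref{nash} and~\eqref{contract}, $F'(t)=-2Q(K_tY)\le-2\mu F(t)$. Hence $F(t)\le e^{-2\mu t}\|Y\|^2$. Now use $\|\Pi Y\|^2\le e^{2\lambda t}\|K_tY\|^2$ with $t=\tau/\lambda$.
\end{proof}

Call an integer $m\ge2$ \textit{$\eta$-stable} for $X$ if
$$
 S_m^2(X)-S_{mN}^2(X)\le\eta\,\frac{\ln N}{\ln m}\,S_m^2(X)\qquad\text{for all integers }2\le N\le m .
$$
This stopping rule is modeled on the one in the strong regularity lemma~\cite{AFKS}, but it measures the gain relative to the remaining variance.

\begin{lemma}\label{stable}
There is $\eta=\eta(\eps)>0$ such that if $m$ is $\eta$-stable for $X$ and $\ln m\ge C_1(\eps)B_j$, then $S_m^2(X)\le50\,j\,Q(X)/\lambda_k$. If in addition $X=\Pi X$, then $S_m^2(X)\le\eps\,j\,Q(X)/\lambda_k$.
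\end{lemma}

\begin{proof}
Let $\zeta=\sqrt\eps/12$, define $\tau$ by $e^{-\eps\tau}=\zeta^2/2$, and put $\eta=\zeta^2e^{-2\tau}/2$. Let $P$ be an optimal partition into at most $m$ clusters. Write $Z=E_PX$ and $R=X-Z$, so that $\|R\|^2=S_m^2(X)$. We may assume $R\ne0$.

Let $P''$ be the common refinement of $P$ and any partition into at most $N$ parts, $2\le N\le m$. By~\eqref{pyth} and stability, every $Y$ that is constant on the parts of $P''$ satisfies
\begin{equation}\label{small}
 |\ip RY|\le\|E_{P''}R\|\,\|Y\|\le\sqrt{\eta\ln N/\ln m}\ \|R\|\,\|Y\| .
\end{equation}
In particular $C_1(\eps)B_j[R]_m^2\le\eta\|R\|^2$, and Lemma~\ref{heat} gives
\begin{equation}\label{fast}
 \|\Pi R\|\le\zeta\|R\| .
\end{equation}

Consider the positive semidefinite form $q(Y,Y')=\ip Y{(I-K_{1/\lambda})Y'}$, and write $q(Y)=q(Y,Y)$. Its eigenvalues are $1-e^{-\lambda_i/\lambda}$, so $q(Y)\le\min\{\|Y\|^2,Q(Y)/\lambda\}$. We estimate the three terms of the identity
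$$
 q(R)=q(X,R)-q(Z,R).
$$
First, by~\eqref{fast},
$$
 q(R)\ge(1-e^{-1})(1-\zeta^2)\|R\|^2\ge\tfrac12\|R\|^2 .
$$
Second, again by~\eqref{fast},
$$
 q(X,R)=q(\Pi X,\Pi R)+q(X-\Pi X,R)\le\Big(\zeta\sqrt{q(X)}+\sqrt{q(X-\Pi X)}\Big)\|R\| .
$$
Third, let $Z'$ be as in~\eqref{neighbor} with $t=1/\lambda$. It takes at most $m$ values, so~\eqref{small} applies to $Y=Z-Z'$ with $N=m$. Since $2\eta\le\zeta^2$,
$$
 |q(Z,R)|=|\EE\ip{Z-Z'}R|\le\sqrt{2\eta\,q(Z)}\,\|R\|\le\zeta\Big(\sqrt{q(X)}+\|R\|\Big)\|R\| .
$$
Combining the three estimates and using $\zeta\le1/4$, we obtain
$$
 \|R\|\le8\zeta\sqrt{q(X)}+4\sqrt{q(X-\Pi X)} .
$$
Both claims follow, because $q(X-\Pi X)\le q(X)\le2jQ(X)/\lambda_k$ and $128\zeta^2\le\eps$.
\end{proof}

Two more lemmas are needed. One supplies a starting point for the search for a stable $m$. The other turns partitions that depend on $X$ into a single partition, with no loss in the constant. They are proved in Appendices~A and~B.

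\begin{lemma}\label{start}
There is an absolute constant $C_0$ such that $S_m^2(X)\le C_0\ln k\cdot Q(X)/\lambda_k$ for every representation $X$ and every $m\ge k^{C_0}$.
\end{lemma}

\begin{lemma}\label{one}
Let $\cU$ be the span of $\phi_0,\dots,\phi_d$. Suppose that $S_m^2(X)\le\alpha Q(X)$ for every representation $X$ with coordinates in $\cU$. Then there is a partition $P$ into at most $2(d+1)^3m$ clusters with $S_P^2(X)\le\alpha Q(X)$ for all these $X$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{upper}]
Fix a nonconstant representation $X=\Pi X$, scaled so that $Q(X)=\lambda_k$, and abbreviate $S_m^2=S_m^2(X)$. We use the following descent twice.

\smallskip\noindent
\textit{Descent.} Let $m_0\ge2$, $T>0$ and $U\ge1$. Suppose that $S_{m_0}^2\le UT$, and that every $\eta$-stable $m\ge m_0$ has $S_m^2\le T$. Then $S_m^2\le T$ for some $m$ with $\ln m\le2U^{1/\eta}\ln m_0$.

To see this, start at $m=m_0$. While $S_m^2>T$, the number $m$ is not stable. So there is $2\le N\le m$ such that, with $s=\ln N/\ln m$,
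$$
 S_{mN}^2\le(1-\eta s)S_m^2\le(1+s)^{-\eta}S_m^2 .
$$
Replace $m$ by $mN$. This does not increase $S_m^2(\ln m)^\eta$. Hence $\ln m\le U^{1/\eta}\ln m_0$ as long as $S_m^2>T$. The process therefore stops, and its last step at most doubles $\ln m$.

\smallskip\noindent
\textit{First stage.} Let $v=(\ln k)/j$, so that $B_j=je^v$ and $B_{2j}=2je^{v/2}$. Take
$$
 m_0=\lceil\exp(\max\{C_0,C_1(1)\}B_{2j})\rceil,\qquad T=100j,\qquad U=1+C_0v .
$$
Lemma~\ref{start} gives $S_{m_0}^2\le C_0vj\le UT$. The first claim of Lemma~\ref{stable}, with $(1,2j)$ in place of $(\eps,j)$, gives the other hypothesis of the descent for $\eta=\eta(1)$. So $S_{m_1}^2\le100j$ for some $m_1$ with
$$
 \ln m_1\le C_2(1+C_0v)^{1/\eta(1)}je^{v/2}\le C_3\,je^v=C_3B_j ,
$$
where $C_2$ and $C_3$ are absolute constants.

\smallskip\noindent
\textit{Second stage.} Now take
$$
 m_0=\lceil\exp(\max\{C_3,C_1(\eps)\}B_j)\rceil,\qquad T=\eps j,\qquad U=100/\eps .
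$$
The first stage and the second claim of Lemma~\ref{stable} give the hypotheses of the descent for $\eta=\eta(\eps)$. Thus $S_m^2\le\eps j$ for $m=\lfloor\exp(C_4(\eps)B_j)\rfloor$, where $C_4(\eps)$ depends only on $\eps$.

\smallskip
This $m$ does not depend on $X$. The range of $\Pi$ has dimension at most $k$, because $\lambda<\lambda_k$. So Lemma~\ref{one} gives a partition into at most $2k^3m\le\exp((C_4(\eps)+4)B_j)$ clusters that satisfies~(b).

Finally, let $P$ be the partition obtained in this way for $\eps/2$. It also satisfies~(b) for $\eps$. Split an arbitrary representation as $X=X'+X''$, where $X'$ is its projection onto the eigenvectors with $\lambda_i\le\lambda_k/((1+\eps/2)j)$. Then $Q(X)=Q(X')+Q(X'')$, and
$$
 \|X-E_PX\|\le\|X'-E_PX'\|+\|X''\|
 \le\sqrt{\frac j{\lambda_k}}\Big(\sqrt{\tfrac\eps2Q(X')}+\sqrt{(1+\tfrac\eps2)Q(X'')}\Big).
$$
The Cauchy--Schwarz inequality now gives~(a).
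\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $d=\lfloor B_j/e\rfloor$. Since $j\le\ln k$, we have $d\ge j$, and so
$$
 \sum_{i=0}^j\binom di\le\Big(\frac{ed}j\Big)^j\le k .
$$
In particular $d<k$. Take the hypercube $\{-1,1\}^{d+k}$, with edge-weights proportional to $1$ in the first $d$ directions and to $j+1$ in the other $k$. The eigenvectors are the products of coordinates. The eigenvalue of a product is $\omega=2/(d+k(j+1))$ times the total weight of the directions in it. At most $k$ products have weight at most $j$, and more than $k$ have weight at most $j+1$. Hence
$$
 \lambda_1=\dots=\lambda_d=\omega,\qquad\lambda_k=(j+1)\omega,\qquad (j+1)\frac{\lambda_1+\dots+\lambda_d}{\lambda_k}=d .
$$
Up to an orthogonal transformation, $X=X_d^*$ consists of the first $d$ coordinates.

Let a cluster have volume $p$ and center $u$. By Jensen's inequality on the cluster and $\cosh t\le e^{t^2/2}$,
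$$
 e^{|u|^2}\le\frac1p\sum_{x\in V}d_xe^{u\cdot X_x}\le\frac1pe^{|u|^2/2},
$$
so $|u|^2\le2\ln(1/p)$. The entropy of $m$ volumes is at most $\ln m$. Thus $\|E_PX\|^2\le2\ln m$ whenever $|P|\le m$, and
\begin{equation}\label{cube}
 S_m^2(X)\ge d-2\ln m .
\end{equation}
As $d\ge B_j/(2e)$ and $4e<11$, the first assertion follows.

For the second, take the unweighted hypercube of any dimension $d\ge k$. There $\lambda_k=\lambda_1$ and $Q(X_d^*)/\lambda_k=d$, while~\eqref{cube} still holds. Let $d\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{stairs}]
The two theorems give
\begin{align}
 c(k,m)&\le(1+\eps)j&&\text{if }\ln m\ge C(\eps)B_j,\label{cu}\\
 c(k,m)&\ge(j+1)(1-11\ln m/B_j)&&\text{if }1\le j\le\ln k.\label{cl}
\end{align}
For~(i), use~\eqref{cu} with $j=\lceil1/\theta\rceil$ and any $\eps$, and~\eqref{cl} with $j=\lceil1/\theta\rceil-1$. If the latter is $0$, use $c(k,m)\ge1$. For~(ii), use both with $j=\lfloor c\rfloor$ and $\eps=c/j-1$.

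For~(iii), put $L=\ln(\ln m/\ln k)$ and $J=(\ln k)/L$. Both tend to infinity, and $\ln m=JLe^L$. Fix $0<\delta<1$. For $j=\lceil(1+\delta)J\rceil$ we have $B_j\le je^{L/(1+\delta)}=o(\ln m)$. For $j=\lfloor(1-\delta)J\rfloor$ we have $B_j\ge je^{L/(1-\delta)}$, so $\ln m=o(B_j)$. Apply~\eqref{cu} and~\eqref{cl}, respectively, and let $\delta$ and $\eps$ tend to $0$.

For~(iv), let $j=\lceil\Gamma\rceil-1$, so that $j<\Gamma\le j+1$. The upper bound is Theorem~\ref{upper}(b) with $\eps=\min\{\Gamma/j-1,\delta/j\}$. The graph of Theorem~\ref{lower} forces $\ln m\ge B_j/22$.
\end{proof}

We add three comments.
\begin{itemize}
\item
For the Fiedler-carpet itself, Theorem~\ref{upper}(a) gives the right-hand side of~\eqref{carpet} multiplied by $1+\eps$ with $\exp(O_\eps(k))$ clusters, and multiplied by $2+\eps$ with $\exp(O_\eps(\sqrt k))$ clusters. If $\lambda_k\ge(2+\eps)\lambda_{k-1}$, then by part~(b) the multiplier can be $\eps$, still with $\exp(O_\eps(\sqrt k))$ clusters.
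\item
Inequality~\eqref{carpet} is not used here, nor is it recovered in its exact form. Its proof in~\cite{BWYSA} bounds the increments of a test vector by the $\ell_1$ distance of the representatives and then uses the Euclidean distance instead. We could not justify this step for $k\ge3$.
\item
The graphs in the first part of Theorem~\ref{lower} already defeat partitions tailored to one spectral representation. So for non-integer $c>1$, asking in~\eqref{goal} for one partition that serves all representations does not change the order of $\ln m$.
\end{itemize}

\section{Applications}\label{appl}

Let $(c_{ab})$ be a rectangular array of nonnegative entries with sum $1$, whose bipartite graph of rows and columns is connected. It may be a contingency table, or the weight matrix of a directed graph such as the migration table in~\cite{BWYSA}. Divide each entry by the square root of the product of its row- and column-sums, and let $1=s_0>s_1\ge\dots\ge s_{r-1}>0$ be the positive singular values of the normalized table. Correspondence analysis represents the rows by vectors $Y_a$ and the columns by vectors $Z_b$ so as to make $\sum_{a,b}c_{ab}|Y_a-Z_b|^2$ small. For given row and column clusterings, let $S_{row}^2(Y)$ and $S_{col}^2(Z)$ be the inner variances, weighted by the margins.

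\begin{corollary}
Let $2\le k<r$, let $j$ be a positive integer and let $0<\eps\le1$. The rows and the columns can each be partitioned into at most $\exp(C(\eps)jk^{1/j})$ clusters so that for all $Y$ and $Z$,
$$
 S_{row}^2(Y)+S_{col}^2(Z)\le\frac{(1+\eps)j}{1-s_k}\sum_{a,b}c_{ab}|Y_a-Z_b|^2 .
$$
\end{corollary}

\begin{proof}
Apply Theorem~\ref{upper} to the bipartite graph with weights $c_{ab}/2$. Its degrees are half of the margins, and $\lambda_i=1-s_i$ for $i<r$. Splitting each cluster into its rows and its columns does not increase the inner variance.
\end{proof}

In particular, on this one biclustering the $i$th pair of unit-variance correspondence factors has inner variance at most $2(1+\eps)j(1-s_i)/(1-s_k)$, for all $i$ at once. If $1-s_k\ge(1+\eps)j(1-s_i)$, then part~(b) replaces $1+\eps$ by $\eps$ in this bound.

The partition also retains the small eigenvalues. Let $\Delta^+$ be the generalized inverse of $\Delta$, and let $g_1\ge g_2\ge\dots$ be the eigenvalues of its block average $E_P\Delta^+E_P$.

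\begin{corollary}
For the partition of Theorem~\ref{upper} and all $1\le i<n$,
$$
 1-(1+\eps)j\,\frac{\lambda_i}{\lambda_k}\le\lambda_ig_i\le1 .
$$
\end{corollary}

\begin{proof}
Let $H=(\Delta^+)^{1/2}$. As $Q(Hf)\le\|f\|^2$, part~(a) shows that $\Delta^+-HE_PH=H(I-E_P)H$ is positive semidefinite with norm at most $(1+\eps)j/\lambda_k$. The matrices $HE_PH$ and $E_P\Delta^+E_P$ have the same eigenvalues, and Weyl's inequality finishes the proof.
\end{proof}

\section{Summary}\label{sum}

For connected edge-weighted graphs, the number of clusters and the variance guaranteed by $\lambda_k$ are related as follows.
\begin{itemize}
\item
One partition into $\exp(O_\eps(jk^{1/j}))$ clusters gives the constant $(1+\eps)j$ for all representations. The number of clusters does not depend on the number of vertices or on the size of $\lambda_k$.
\item
As $k\to\infty$, the best constant is a staircase in $\ln\ln m/\ln k$. It drops from $j+1$ to $j$ where $\ln m$ is of order $k^{1/j}$.
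\item
If the ratio $\lambda_k/\lambda_d$ is only known to be at least a fixed $\Gamma\in(j,j+1]$, then in the worst case $\exp(\Theta(k^{1/j}))$ clusters are necessary and sufficient to bring the variance of the first $d$ eigenvectors below a given fraction of $(\lambda_1+\dots+\lambda_d)/\lambda_k$.
\end{itemize}
The results are existential, and the constant $C(\eps)$ given by the proof is large. The shape of the transition inside each step, and the number of clusters needed when $c$ is exactly an integer, are not determined here.

\section*{Appendix A}

Here Lemma~\ref{start} is proved. We may assume that $X$ is nonconstant and $Q(X)=\lambda_k$. Put $t=\lceil21\ln(128k)\rceil$. For a finite nonempty set $\cC$ of centers let $r_x=\dist(X_x,\cC)$, and call $\|r\|^2$ the cost of $\cC$. Note that $|r_x-r_y|\le|X_x-X_y|$. We will find $O(k\ln k)$ centers of cost less than $2+4t$, which proves the lemma.

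\smallskip\noindent
\textit{Heavy balls.} Suppose that $\|r\|^2\ge2+4t$. Let $\nu_x=d_xr_x^2/\|r\|^2$ and $U_x=\{y:|X_y-X_x|\le r_x/4\}$. We claim that there is a set $A$ with
\begin{equation}\label{heavy}
 \nu(A)\ge\frac18\qquad\text{and}\qquad\nu(U_x)\ge\frac1{128k}\quad(x\in A).
\end{equation}
On the support of $r$ put
$$
 \kappa_{xy}=\Big(\frac{2r_xr_y}{r_x^2+r_y^2+|X_x-X_y|^2}\Big)^t=(1+h_{xy})^{-t},\qquad
 h_{xy}=\frac{(r_x-r_y)^2+|X_x-X_y|^2}{2r_xr_y}.
$$
This matrix has unit diagonal. It is positive semidefinite by Schur's theorem and the formula
$$
 \frac1{r_x^2+r_y^2+|X_x-X_y|^2}=\int_0^\infty e^{-sr_x^2}e^{-sr_y^2}e^{-s|X_x-X_y|^2}\,ds .
$$
Let $\Phi$ have lengths $r$ and cosines $\kappa$. As $1-\kappa_{xy}\le th_{xy}$, equation~\eqref{increment} gives $|\Phi_x-\Phi_y|^2\le(1+2t)|X_x-X_y|^2$, and this also holds if $r_xr_y=0$. So $Q(\Phi)\le\lambda_k\|\Phi\|^2/2$. Lemma~\ref{corr} with $\gamma=1/2$ gives a set $A$ with $\nu(A)\ge1/8$ on which $\sum_y\nu_y\kappa_{xy}^2\ge1/(64k)$.

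If $y\notin U_x$ and $\ell=|X_x-X_y|$, then $r_x<4\ell$ and $r_y<5\ell$. Hence $h_{xy}>1/40$ and $\kappa_{xy}^2\le(41/40)^{-2t}\le1/(128k)$. Since $\kappa_{xy}^2\le1$ on $U_x$, claim~\eqref{heavy} follows.

\smallskip\noindent
\textit{The first $k$ centers.} These are chosen by a greedy rule of the type used by Mettu and Plaxton~\cite{MP}. For each vertex $x$ choose $\varrho_x>0$ so that the function
$$
 f_x(y)=\max\{\varrho_x-|X_y-X_x|,0\}
$$
has $\|f_x\|^2=3$. Clearly $Q(f_x)\le Q(X)=\lambda_k$. Go through the vertices in non-decreasing order of $\varrho_x$, and keep $x$ if $|X_x-X_z|\ge\varrho_x+\varrho_z$ for all $z$ kept earlier. The functions of the kept vertices have disjoint supports, so at most two of them change along any edge. Every linear combination $f$ of them therefore has $Q(f)\le\frac23\lambda_k\|f\|^2$. By the Courant--Fischer theorem, at most $k$ vertices are kept.

Let $\cC$ consist of their representatives. Then $r_x\le2\varrho_x$ for all $x$. If the cost is less than $2+4t$, we are done. Otherwise take $x\in A$ as in~\eqref{heavy}. For $y\in U_x$ we have $f_x(y)\ge r_x/4$ and $r_y\le5r_x/4\le5f_x(y)$. Thus
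$$
 \frac{\|r\|^2}{128k}\le\sum_{y\in U_x}d_yr_y^2\le25\|f_x\|^2=75 ,
$$
and the cost is at most $9600k$.

\smallskip\noindent
\textit{Further centers.} We use adaptive sampling, as in~\cite{ADK}. While the cost is at least $2+4t$, sample $128k$ vertices independently from the current $\nu$, and add their representatives to $\cC$. For $x\in A$, with probability more than $1/2$ the sample meets $U_x$, and then $r_x^2$ loses at least $15/16$ of its value. The expected relative decrease of the cost is thus at least $\frac18\cdot\frac12\cdot\frac{15}{16}>\frac1{20}$. Choose a sample that achieves this. After $O(\ln k)$ rounds the cost is less than $2+4t$. \qed

\section*{Appendix B}

Here Lemma~\ref{one} is proved. The case $d=0$ is trivial, so let $d\ge1$. Variance and energy are additive over coordinates, so it is enough to obtain the conclusion for functions $f\in\cU$.

Let $\psi=(\psi_1,\dots,\psi_d)$ with $\psi_a=\phi_a/\sqrt{\lambda_a}$. For a partition $P$ let $M_P$ be the $d\times d$ Gram matrix of the functions $\psi_a-E_P\psi_a$. If $\Sigma$ is a positive semidefinite $d\times d$ matrix of trace $1$, then the representation $X_x=\Sigma^{1/2}\psi(x)$ has $Q(X)=1$ and $S_P^2(X)=\tr(\Sigma M_P)$. So by assumption
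$$
 \max_\Sigma\min_{|P|\le m}\tr(\Sigma M_P)\le\alpha .
$$
By the minimax theorem, some convex combination $\sum_s\pi_sM_{P_s}$, with $|P_s|\le m$ and $\pi_s>0$, has largest eigenvalue at most $\alpha$. By Carath\'eodory's theorem, $d(d+1)/2+1\le(d+1)^2$ terms suffice. Adding a constant to $f$ changes neither variance nor energy, so
\begin{equation}\label{mix}
 \sum_s\pi_sS_{P_s}^2(f)\le\alpha Q(f)\qquad(f\in\cU).
\end{equation}

A \textit{fractional partition} is a list $p=(p_1,\dots,p_N)$ of nonzero nonnegative functions on $V$ with sum $1$. Its inner variance is
$$
 S_p^2(f)=\sum_{i=1}^N\min_{u\in\R}\sum_xd_xp_i(x)(f(x)-u)^2=\|f\|^2-\sum_{i=1}^N\frac{\ip f{p_i}^2}{\ip1{p_i}} .
$$
Take the indicators of the clusters of all the $P_s$, each multiplied by its $\pi_s$. They form a fractional partition with $N\le(d+1)^2m$, whose inner variance is the left-hand side of~\eqref{mix}.

For $f\in\cU$, the value $S_p^2(f)$ depends on $p$ only through the $N(d+1)$ numbers $\ip{\phi_a}{p_i}$, $0\le a\le d$. The fractional partitions that share these numbers with ours form a nonempty polytope, defined by nonnegativity and $n+N(d+1)$ linear equations. As in the rounding of~\cite{LST}, pass to an extreme point $p$. It has at most $n+N(d+1)$ positive entries $p_i(x)$, and every vertex $x$ has at least one. So at most $N(d+1)$ vertices have more than one.

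Make each of these vertices a singleton cluster, and put every other vertex $x$ into the cluster $i$ with $p_i(x)=1$. The resulting partition $P$ has at most $N(d+2)\le2(d+1)^3m$ clusters. Singletons have no inner variance, and in the other clusters we have only deleted nonnegative terms from the sums defining $S_p^2(f)$. Hence $S_P^2(f)\le S_p^2(f)\le\alpha Q(f)$ for all $f\in\cU$. \qed

\end{document}
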